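# Narrow Lanes Are Not Enough: A Cube-Root Law for Multi-hop All-reduce with Monotone Element-wise Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision all-reduce passes many short fields, or *lanes*, around a ring, and each worker updates every lane separately. Rounded addition, saturating addition and the one-bit operator of Marsit all update a lane monotonically. We ask whether coding a gradient across several such lanes can undo the resulting loss.

Take $M$ workers with independent Gaussian gradient noise and $b$ monotone lanes of $w$ levels per coordinate. If no lane depends on the result of another, we prove that ring all-reduce conveys the Fisher information of at most $O(bw^3M^{2/3}\log M)$ workers, for every encoder and decoder. For integer $b$ and $\log M\ll w\le M^{o(1)}$, an explicit scheme shows that the optimum is $\min\{M,bM^{2/3}\}$ up to a factor $M^{o(1)}$. Linear speedup then needs at least $M^{1/3-o(1)}$ bits per coordinate, while $O(\log M)$ bits suffice with equally narrow non-monotone lanes.

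If workers may react to earlier results, as under error compensation, we prove the bound $O(bw^4M^{8/9}\log M)$ for $b\ge1$. We do not know whether this last exponent is tight.

## 1 Introduction

Large models are trained on many workers because averaging $M$ stochastic gradients divides their variance by $M$. The average is usually formed by multi-hop all-reduce (MAR), such as ring all-reduce (RAR) or 2D-torus all-reduce (TAR). Compression is harder here than under a parameter server, since every hop must combine a compressed message with new data.

Wu et al. [1] describe the resulting dilemma. Exact addition of sign bits lengthens the message, and recompression at each hop accumulates error. Their framework, Marsit, merges messages with a bit-wise operator and lets workers compensate using the global result. Its convergence guarantee, however, relies on periodic full-precision rounds.

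This raises a question about the whole design class. Keep a cheap element-wise operator in the network, but allow unlimited computation before and after it. A worker could rotate its gradient, split values into digits, spread one coordinate over many lanes, or mix many coordinates in one. *Can such a scheme recover the benefit of all $M$ workers with a short message?*

For narrow monotone lanes and Gaussian noise, we show that it cannot. Our contributions are:

- **A limit for all encoders.** Without feedback, $b$ lanes of $w$ levels per coordinate, on rings of length $N$, retain at most an $O(bw^3N^{-1/3}\log M)$ fraction of the workers' Fisher information. This holds in every dimension.
- **A matching scheme.** For each $\varepsilon>0$ and integer $b$, lanes with $O_\varepsilon(\log N)$ levels retain a fraction $\Omega_\varepsilon(N^{-\varepsilon}\min\{1,bN^{-1/3}\})$.
- **A limit for all compensation mechanisms.** With arbitrary local memory and global feedback, a polynomial loss remains under RAR and TAR when $b,w\le M^{o(1)}$.

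The main tool is a direct-sum inequality. It bounds the Fisher information of many jointly encoded lanes by first- and second-order sensitivities of the individual lanes.

## 2 Related Works

**Compression for all-reduce.** Sign compression [2] and homomorphic quantization [3] allow aggregation without decompression, but exact partial sums need more bits. Marsit [1] and DynamiQ [4] keep the message short along the path. These works propose particular schemes.

**Communication limits.** Barnes, Han and Özgür [5] bound the Fisher information of quantized samples and apply the van Trees inequality. We follow that route to training error. Yang, Grover and Kar [6] quantify distortion accumulation on trees with unrestricted relays.

**The coin problem.** One lane with binary inputs is a read-once branching program; monotone ones are studied in [7]. Steinberger [8] determined the bias that constant width can detect. The closest work is by Braverman, Garg and Zamir [9]. They showed that width $O(\log n)$ detects bias $n^{-c}$ from $n$ coins when $c<1/3$, and that polynomial width is needed when $c>1/3$. The single-lane exponent is therefore theirs, as is the idea of a recursion whose width grows only additively.

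Those bounds treat $L$ lanes as one program of width $w^L$, and say nothing once that program can count. The direct-sum and multi-pass theorems of [10, 11] also charge for total memory, so they give logarithmic bounds per instance. Our bounds on the number of lanes are polynomial.

**Proof techniques.** We use the I-MMSE identity [12] with a Gaussian side channel, as in stochastic localization [13]. We also use the pinning argument of [14, 15]. Our treatment of cross terms is modelled on the variance formula for the divergence operator in Malliavin calculus [16].

## 3 Motivation

**Objectives.** Worker $m$ holds a stochastic gradient $X_m\sim\mathcal N(\theta,I_D)$, independently of the other workers. A seed $\omega$, independent of the data, contains all shared and private coins. A synchronization produces a finite-valued result $\tau$. We define its *speedup* as

$$\mathcal S=\frac1D\,\mathbb E\Big\|\mathbb E\Big[\sum_{m=1}^M X_m\,\Big|\,\omega,\tau\Big]\Big\|_2^2\qquad\text{at }\theta=0.\tag{1}$$

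The inner expectation is the score of $(\omega,\tau)$, so $D\mathcal S$ is the trace of its Fisher information. By the Cramér–Rao inequality, an unbiased decoder has mean squared error at least $D/\mathcal S$ there. Exact averaging has $\mathcal S=M$. Our upper bounds hold at every $\theta$, since a shift can be absorbed into the encoders.

### 3.1 Which Operators Are Covered?

The workers form $M/N$ rings of length $N\ge2$. RAR has $N=M$, and TAR has $N=\sqrt M$. There are $L=bD$ lanes, each holding a level in $[w]=\{1,\dots,w\}$, where $w\ge2$.

For lane $i$, worker $m$ chooses a map $Z_{m,i}:[w]\to[w]$. On each ring the lane starts at level 1 and visits every worker once, from any starting point and in either direction. Each worker applies its map. An arbitrary rule then merges the ring outputs into $\tau_i\in[w]$.

- **Without feedback**, $Z_{m,i}$ is any measurable function of $\omega$ and the whole vector $X_m$.
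- **With feedback**, it may also depend on $\tau_1,\dots,\tau_{i-1}$.

In both cases, a worker chooses its maps without reading the levels that pass through it.

A lane is *monotone* if all its maps are nondecreasing. This covers floating-point and saturating addition, running averages rounded to a preset grid, minimum and maximum. Stochastic rounding is monotone once its coin is fixed. Marsit's operator is monotone too: it is the majority of the received bit, the local bit and a random bit.

The model does not cover hops that couple lanes, for example by recomputing a norm from the partial sum.

### 3.2 Why Not Code Across Lanes?

Without monotonicity, coding succeeds. Take the first primes whose product exceeds $M$. For each coordinate $j$ and each such prime $p$, let one lane add the bits $\mathbf 1[X_{m,j}>0]$ modulo $p$. The Chinese remainder theorem recovers the exact count, which gives $\mathcal S=2M/\pi$. By Chebyshev's estimates, this classical residue code has $w=O(\log M)$ and uses $O(\log M)$ bits per coordinate.

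Narrow lanes can thus be far stronger together than apart, and no bound on a single lane settles our question. We must rule out every analogue of the residue code for rounding arithmetic.

## 4 The Cube-Root Law

Section 4.1 describes the scheme that attains the law. Section 4.2 states the guarantees, which are proved in the appendix.

### 4.1 Implementation Details

**Walk gate.** Fix an odd $q\ge3$. The gate $\phi$ has an input $z_{t,x}\in\{\pm1\}$ for all integers $0\le t<q^2$ and $|x|<q$ with $x\equiv t\pmod 2$. There are at most $q^3$ inputs. A walk starts at $x_0=0$ and moves by $x_{t+1}=x_t+z_{t,x_t}$ until it reaches $\pm q$, where it stays. The gate outputs the sign of the odd number $x_{q^2}$.

**Recursion.** Let $\phi_0(z)=z$, and let $\phi_{k+1}$ apply $\phi$ to copies of $\phi_k$ on disjoint inputs. Put $d=\lfloor\log N/(3\log q)\rfloor$. Then $\phi_d$ has at most $N$ inputs, and one monotone lane with $(2q+1)d+2$ levels computes it (Appendix D).

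**Synchronization.** For each coordinate $j$, run the following in $b$ lanes with independent coins.

1. Worker $m$ multiplies $\operatorname{sgn}(X_{m,j})$ by a random sign of mean $q^{-1/2}$.
2. Each ring evaluates $\phi_d$ on these signs.
3. The lane result is the majority of $r$ ring outputs, where $r$ is the largest odd number not exceeding $M/N$.

The decoder adds the $b$ results.

### 4.2 Theoretical Guarantees

Throughout, $C$ denotes an absolute constant whose value may change.

**Assumption 1.** The gradients are independent Gaussians as in Section 3, and synchronization uses $bD$ monotone lanes of $w$ levels as in Section 3.1.

**Theorem 1.** *Under Assumption 1, every scheme without feedback satisfies*

$$\mathcal S\le C\,b\,w^3\,MN^{-1/3}\log M .$$

**Theorem 2.** *For every $\varepsilon>0$ there are $C_\varepsilon,c_\varepsilon>0$ with the following property. Under Assumption 1, for every integer $b\ge1$ and every $w\ge C_\varepsilon\log N$, some scheme without feedback has*

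$$\mathcal S\ge c_\varepsilon N^{-\varepsilon}\,M\min\{1,\,bN^{-1/3}\}.$$

**Remark.** Suppose $w/\log M\to\infty$ and $w=M^{o(1)}$, and let $b$ be an integer. Up to a factor $M^{o(1)}$, the optimal speedup without feedback is $\min\{M,bM^{2/3}\}$ under RAR. Under TAR with an arbitrary merge of the rows, it is $\min\{M,bM^{5/6}\}$. On this scale, no code improves on randomized repetition.

**Theorem 3.** *Under Assumption 1, if $b\ge1$ and $N\ge M^{1/3}$, every scheme with feedback satisfies*

$$\mathcal S\le C\,b\,w^4M^{8/9}\log M .$$

*For $w=2$ under RAR, it satisfies $\mathcal S\le2b\ln(2M+1)$.*

For training, consider $F(x)=\frac12\|x-\theta\|_2^2$ with unknown $\theta\in[-1,1]^D$. In each of $T$ iterations, every worker draws one gradient with fresh $\mathcal N(0,I_D)$ noise, and RAR runs $bD$ monotone lanes, where $b\ge1$. The final model $\hat x$ is any function of the seed and the lane results. Exact averaging attains $\mathbb E\|\nabla F(\hat x)\|_2^2=D/(MT)$.

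**Corollary 1.** *In this setting, $\sup_\theta\mathbb E\|\nabla F(\hat x)\|_2^2\ge D/(\pi^2+TM')$, where:*

1. *$M'=Cbw^3M^{2/3}\log M$ if workers use only their current sample, the seed and the results of earlier iterations;*
2. *$M'=CTbw^4M^{8/9}\log M$ if they may use all their past samples and all earlier lane results;*
3. *$M'=2Tb\ln(2M+1)$ in the latter case if $w=2$.*

**Remark.** Let $b,w\le M^{o(1)}$. In case 1, no training length gives linear speedup. Case 2 includes momentum and global compensation, and linear speedup there needs $T\ge M^{1/9-o(1)}$. Case 3 includes Marsit's operator with any such compensation and no full-precision rounds. It needs $T=\Omega(M/(b\log M))$.

## 5 Conclusion

Under Gaussian noise and without feedback, a narrow monotone lane retains at best about an $N^{-1/3}$ fraction of one coordinate's Fisher information. Coding across lanes does no better than adding these fractions, up to factors polynomial in $w$ and $\log M$. Global feedback leaves a polynomial loss. Wide lanes and modular lanes both avoid it.

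Two gaps remain. With feedback, we place the best exponent under RAR only between $2/3$ and $8/9$. The powers of $w$ are not optimized, so the results are scaling laws and give no numerical limit for 8- or 16-bit formats at present cluster sizes.

## Appendix A. Proof for the Sensitivity of One Lane

Let $Z_1,\dots,Z_n$ be independent random nondecreasing maps of $[w]$, with arbitrary laws, and let $Z'$ be an independent copy of $Z$. For fixed $s_0$ and $j_0$, put

$$f=\mathbf 1[Z_n\circ\dots\circ Z_1(s_0)\ge j_0].$$

The operator $\Delta_m$ subtracts from a function its value with $Z_m$ replaced by $Z'_m$.

**Lemma 1.** *We have*

$$\sum_m\Pr(\Delta_mf\ne0)\le(nw)^{1/3}(2\operatorname{Var}f)^{2/3}\le (nw)^{1/3},\tag{2}$$

$$\sum_{m\ne k}\Pr(\Delta_m\Delta_kf\ne0)\le Cw^2n^{2/3}.\tag{3}$$

*Proof of (2).* Let $s_m$ be the level after $m$ maps. Let $r_m$ be the least level that $Z_n\circ\dots\circ Z_{m+1}$ sends to at least $j_0$, or $w+1$ if there is none. Then $f=\mathbf 1[Z_m(s_{m-1})\ge r_m]$, and $s_{m-1}$, $(Z_m,Z'_m)$ and $r_m$ are independent. Define

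$$a_{m,s}=\Pr(s_{m-1}=s),\qquad g_{m,s}=\Pr(\Delta_mf\ne0\mid s_{m-1}=s,Z_m,Z'_m).$$

For fixed $s_{m-1},Z_m,Z'_m$, the difference $\Delta_mf$ does not take both signs. Hence $|\mathbb E[\Delta_mf\mid Z_{\le m},Z'_m]|=g_{m,s_{m-1}}$. Its second moment is twice that of the $m$-th increment of the Doob martingale of $f$. Therefore

$$\sum_{m,s}\mathbb E\,a_{m,s}g_{m,s}^2=2\operatorname{Var}f.$$

For fixed $r_m,Z_m,Z'_m$, the sets $\{s:Z_m(s)\ge r_m\}$ and $\{s:Z'_m(s)\ge r_m\}$ are nested. So $|\mathbb E[\Delta_mf\mid Z_{\ge m},Z'_m]|$ is the sum of $a_{m,s}$ over their difference. Its square is at least the sum of $a_{m,s}^2$ over that set. The martingale that reveals the maps in reverse order now gives

$$\sum_{m,s}\mathbb E\,a_{m,s}^2g_{m,s}\le2\operatorname{Var}f.$$

The left side of (2) is $\sum_{m,s}\mathbb E\,a_{m,s}g_{m,s}$. Write $ag=(ag^2)^{1/3}(a^2g)^{1/3}\cdot1$ and apply Hölder's inequality to these $nw$ terms.

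*Proof of (3).* Pad with identity maps so that $n$ is a power of two. Each pair $m<k$ lies in opposite halves of exactly one dyadic interval $J$. Let $\ell$ be its length. Condition on the maps outside $J$, and let $v_J$ be the conditional variance of $f$.

Let $s$ and $r$ be the level and threshold at the midpoint of $J$. Put $A_j=\mathbf 1[s\ge j]$ and $B_j=\mathbf 1[r\le j]$. Then $f=\sum_{j\in[w]}(A_j-A_{j+1})B_j$, so

$$\Delta_m\Delta_kf=\sum_{j\in[w]}(\Delta_mA_j-\Delta_mA_{j+1})\,\Delta_kB_j .$$

If this is nonzero, then $\Delta_mA\ne0$ and $\Delta_kB\ne0$ for one of the $2w$ pairs $(A,B)$ of the form $(A_j,B_j)$ or $(A_{j+1},B_j)$.

In each such pair, $A$ and $B$ depend on different halves of $J$. Also, $A=B=1$ forces $f=1$, and $A=B=0$ forces $f=0$. Thus

$$\operatorname{Var}A\cdot\operatorname{Var}B=\Pr(A=B=1)\Pr(A=B=0)\le v_J.$$

Both $A$ and $B$ have the form required in (2). By independence, the pairs split by $J$ contribute at most $Cw(\ell w)^{2/3}\,\mathbb Ev_J^{2/3}$.

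Now regard each dyadic interval of length $\ell$ as a single map. Applying (2) to this shorter chain gives $\sum_J2\mathbb Ev_J\le(nw/\ell)^{1/3}$. By Hölder's inequality,

$$\sum_J\mathbb Ev_J^{2/3}\le(n/\ell)^{1/3}(nw/\ell)^{2/9}.$$

So length $\ell$ contributes at most $Cw^{17/9}n^{5/9}\ell^{1/9}$. Summing over $\ell=2,4,\dots,n$ proves (3). ∎

## Appendix B. Proof for the Direct-Sum Inequality

Information is measured in nats. For random vectors, write $\langle U,V\rangle=\mathbb E[U^\top V]$ and $\|U\|^2=\langle U,U\rangle$. A subscript $-m$ omits worker $m$.

Let the $X_m$ be independent standard Gaussian vectors. Draw $t_m$ uniformly from $[0,1]$ and $\xi_m\sim\mathcal N(0,I_D)$, independently of everything else. Define

$$G_m=(t_m,\ \sqrt{t_m}X_m+\xi_m),\qquad R_m=X_m-\mathbb E[X_m\mid G_m].$$

The $R_m$ are independent and centered, with $\|R_m\|^2\le D$. Moreover,

$$\mathbb E[R_m\mid X]=X_m\int_0^1\frac{dt}{1+t}=(\ln2)X_m.\tag{4}$$

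**Lemma 2.** *If $(X_m,A,A')$ is independent of $(t_m,\xi_m)$, then*

$$\big\|\mathbb E[R_m\mid A,A',G_m]-\mathbb E[R_m\mid A,G_m]\big\|^2\le2I(X_m;A'\mid A).$$

*Proof.* We may replace $R_m$ by $X_m$. The left side is then the drop in minimum mean squared error caused by revealing $A'$, averaged over $t_m$.

The I-MMSE identity [12] states that $\int_0^1\operatorname{mmse}(U\mid\sqrt tU+\xi)\,dt=2I(U;U+\xi)$ for every square-integrable vector $U$ and independent standard Gaussian $\xi$. Apply it conditionally on $A$ and on $(A,A')$. With $\Gamma=X_m+\xi_m$, the left side equals

$$2I(X_m;\Gamma\mid A)-2I(X_m;\Gamma\mid A,A')=2I(A';\Gamma\mid A).$$

Data processing finishes the proof. ∎

Now take a block $X=(X_1,\dots,X_n)$ and a finite-valued variable $\Lambda$, with $(X,\Lambda)$ independent of all the $(t_m,\xi_m)$. Define the conditional total correlation

$$\kappa=\mathrm{TC}(X\mid\Lambda)=\mathbb E\,\mathrm{KL}\Big(P_{X\mid\Lambda}\,\Big\|\,\prod_mP_{X_m\mid\Lambda}\Big).$$

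Let $Y,Y^1,\dots,Y^n$ be finite-valued integer vectors determined by $(\Lambda,X)$, where $Y^k$ is determined by $(\Lambda,X_{-k})$. Put

$$h_m=H(Y\mid\Lambda,X_{-m}),\qquad h_{mk}=H(Y-Y^k\mid\Lambda,X_{-m}),$$

and let $H_1=\sum_mh_m$ and $H_2=\sum_{m\ne k}h_{mk}$.

**Lemma 3.** *We have*

$$\Big\|\mathbb E\Big[\sum_mR_m\,\Big|\,\Lambda,G,Y\Big]\Big\|^2\le C\Big(I(X;\Lambda)+H_1+H_2+n^2\kappa+\sqrt{n^3\kappa(D+H_1)}\Big).$$

*In particular, the bound is $C(H_1+H_2)$ if $\Lambda$ is independent of $X$.*

*Proof.* Write $\mathcal F=(\Lambda,G)$, and define

$$Q_m=\mathbb E[R_m\mid\mathcal F],\qquad P_m=\mathbb E[R_m\mid\mathcal F,X_{-m}],$$

$$V_m=\mathbb E[R_m\mid\mathcal F,X_{-m},Y]-P_m,\qquad V_m^k=\mathbb E[R_m\mid\mathcal F,X_{-m},Y^k]-P_m.$$

We have $I(X_m;X_{-m},G_{-m}\mid\Lambda)=I(X_m;X_{-m}\mid\Lambda)\le\kappa$. Lemma 2, with $G_{-m}$ included in $A$, therefore gives

$$\|Q_m\|^2\le2I(X_m;\Lambda)+2\kappa,\qquad\|P_m-Q_m\|^2\le2\kappa,$$

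$$\|V_m\|^2\le2h_m,\qquad\|V_m-V_m^k\|^2\le8h_{mk}.$$

For the last bound, compare each of the two conditional expectations with the one given both $Y$ and $Y^k$.

We also need the following fact, for $k\ne m$:

$$V_m^k\text{ is within distance }\sqrt{8\kappa}\text{ of a function of }(\mathcal F,X_{-k}).\tag{5}$$

To see this, let $A$ consist of $\Lambda$, $G_{-m}$ and all inputs other than $X_m$ and $X_k$. Since $Y^k$ is a function of $(A,X_m)$, the chain rule gives

$$I(X_m;X_k\mid A,Y^k)\le I(X_m;X_k\mid A)\le\kappa.$$

By Lemma 2, deleting $X_k$ from the conditioning changes each of the two terms of $V_m^k$ by at most $\sqrt{2\kappa}$. This proves (5).

By the tower property, the vector in the lemma is the conditional expectation of

$$\sum_mQ_m+\sum_m(P_m-Q_m)+\sum_mV_m$$

given $(\mathcal F,Y)$. It suffices to bound the squared norm of each sum. That of the middle sum is at most $2n^2\kappa$.

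For the first sum, take $k\ne m$. Then $\langle Q_m,Q_k\rangle=\langle Q_m,R_k\rangle$ and $\langle P_m,R_k\rangle=\langle R_m,R_k\rangle=0$. Hence

$$\sum_{k\ne m}\langle Q_m,Q_k\rangle=\Big\langle Q_m-P_m,\sum_{k\ne m}R_k\Big\rangle\le\sqrt{2\kappa nD}.$$

Independence of the inputs gives $\sum_mI(X_m;\Lambda)\le I(X;\Lambda)$, so

$$\Big\|\sum_mQ_m\Big\|^2\le2I(X;\Lambda)+2n\kappa+\sqrt{2n^3\kappa D}.$$

For the last sum, expand

$$\langle V_m,V_k\rangle=\langle V_m-V_m^k,V_k-V_k^m\rangle+\langle V_m^k,V_k\rangle+\langle V_m-V_m^k,V_k^m\rangle .$$

The vector $V_k$ is orthogonal to all functions of $(\mathcal F,X_{-k})$. Likewise, $V_m-V_m^k$ is orthogonal to all functions of $(\mathcal F,X_{-m})$. Using (5) on the last two terms,

$$\langle V_m,V_k\rangle\le8\sqrt{h_{mk}h_{km}}+4\sqrt{\kappa h_k}+8\sqrt{\kappa h_{mk}}.$$

Summing over $m\ne k$ and adding the diagonal gives

$$\Big\|\sum_mV_m\Big\|^2\le2H_1+12H_2+4n^2\kappa+4\sqrt{n^3\kappa H_1}.\qquad∎$$

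## Appendix C. Proof for the Limits (Theorems 1 and 3)

It suffices to prove the bounds for each fixed seed.

### C.1 Splitting into blocks

Partition the workers into blocks $\beta$, and give each block a vector $Y_\beta$ with $u$ bits per lane.

- **Without feedback**, the blocks are the rings. For each lane, $Y_\beta$ lists the $u=w$ bits $\mathbf 1[\text{ring output}\ge j]$.
- **With feedback**, the blocks are arcs of the rings. A lane traverses an arc in at most two stretches, and we treat a missing stretch as the identity. For each stretch and all $s,j\in[w]$, the vector $Y_\beta$ records whether the composite map sends $s$ to at least $j$. Here $u=2w^2$.

In both cases $Y_\beta$ is a function $Y_\beta(\tau,X_\beta)$. Given the earlier results, the bits of lane $i$ determine $\tau_i$.

Let $\Omega=(\tau,(Y_\beta)_\beta)$. By induction on the lanes, the inputs that give an attained value $(\tau,y)$ of $\Omega$ form the product set

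$$\prod_\beta\{x_\beta:Y_\beta(\tau,x_\beta)=y_\beta\}.$$

So the blocks are independent given $(\Omega,G)$, and the law of block $\beta$ depends only on $(\tau,Y_\beta,G_\beta)$.

Put $R_\beta=\sum_{m\in\beta}R_m$. By conditional independence, the conditional expectations of $R_\beta$ and $R_{\beta'}$ have inner product $\langle R_\beta,R_{\beta'}\rangle=0$ for $\beta\ne\beta'$. With (4) and Jensen's inequality, this gives

$$(\ln2)^2D\mathcal S\le\sum_\beta\big\|\mathbb E[R_\beta\mid\tau,Y_\beta,G_\beta]\big\|^2.\tag{6}$$

Without feedback, $Y_\beta$ depends on $X_\beta$ alone, and $\tau$ can be omitted from (6).

### C.2 Bounding the entropies

Fix a block of at most $n\le M$ workers and drop the index $\beta$. Let $\Lambda_0$ be a finite-valued variable that fixes the encoders, so that each $Z_{m,i}$ is a function of $(\Lambda_0,X_m)$.

Given $\Lambda_0$, let $\mu_i$ be the joint law of the block's maps in lane $i$, and let $\nu_i$ be the product of its marginals. Put

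$$\delta=\sum_i\mathbb E\,\mathrm{KL}(\mu_i\|\nu_i).$$

Draw reference maps $Z'_{\cdot,i}\sim\nu_i$, independently of $X$ given $\Lambda_0$, and set $\Lambda=(\Lambda_0,Z')$. Passing from $\Lambda_0$ to $\Lambda$ changes neither the mutual information with $X$ nor the total correlation. Let $Y^k$ be $Y$ computed with worker $k$'s maps replaced by their references, all other maps being unchanged. We claim that

$$H_1\le Cu\log M\,\big(L(nw)^{1/3}+n\delta\big),\qquad H_2\le Cu\log M\,\big(Lw^2n^{2/3}+n^2\delta\big).\tag{7}$$

Let $f$ be a bit of $Y$ in lane $i$. The corresponding entry of $Y-Y^k$ is $\Delta_kf$. From $(\Lambda,X_{-m})$, guess $f$ and $\Delta_kf$ by substituting $Z'_{m,i}$ for $Z_{m,i}$. These guesses fail exactly when $\Delta_mf\ne0$ and $\Delta_m\Delta_kf\ne0$, respectively.

By Fano's inequality, a variable with at most three values that is guessed with error probability $p$ has conditional entropy at most

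$$p\ln(2e/p)\le2p\ln M+2M^{-2}.$$

It remains to count failures. For a count $0\le K\le K_0$, the variational formula for KL divergence and the bound $e^x\le1+2x$ on $[0,1]$ give

$$\mathbb E_{\mu_i\otimes\nu_i}K\le2\,\mathbb E_{\nu_i\otimes\nu_i}K+K_0\,\mathrm{KL}(\mu_i\|\nu_i).$$

Apply this to the numbers of nonzero first and second differences of $f$, with $K_0=n$ and $K_0=n^2$. Lemma 1 bounds their expectations under $\nu_i\otimes\nu_i$. Subadditivity of entropy over the bits of $Y$ now gives (7).

### C.3 Proof of Theorem 1

Take $\Lambda_0$ constant, $n=N$ and $u=w$. Then $\delta=0$, and $\Lambda$ is independent of $X$. By Lemma 3 and (7), each of the $M/N$ terms in (6) is at most $CLw^3N^{2/3}\log M$. Sum them and divide by $D$. ∎

### C.4 Proof of Theorem 3

Let $n=\lceil M^{1/3}\rceil\le N$. Cut the rings into at most $2M/n$ arcs of at most $n$ workers. Put $\iota_\beta=I(X_\beta;\tau)$. The blocks have independent inputs, so

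$$\sum_\beta\iota_\beta\le H(\tau)\le L\ln w.\tag{8}$$

Fix a block. Conditioning on $\tau$ correlates its workers. We reveal a few lanes to make a typical lane's maps nearly independent.

Draw lane indices $i_1,i_2,\dots$ independently and uniformly. Let $\Lambda^{(j)}$ consist of $\tau$, the first $j$ indices, and the block's maps in those lanes. Put $\kappa_j=\mathrm{TC}(X\mid\Lambda^{(j)})$, and let $\delta_j$ be the value of $\delta$ for $\Lambda_0=\Lambda^{(j)}$.

Among product laws $Q$, the product of the marginals of $P$ minimizes $\mathrm{KL}(P\|Q)$. This has two consequences. First, $\kappa_0\le\iota_\beta$. Second, if each $Z_m$ is a function of $(A,X_m)$, the chain rule for KL divergence gives

$$\mathrm{TC}(X\mid A)\ge\mathrm{TC}(Z\mid A)+\mathrm{TC}(X\mid A,Z).$$

Hence $\kappa_j\ge\delta_j/L+\kappa_{j+1}$. Sum this over $0\le j<\lceil Ln^{-1/3}\rceil$. Some $j\le Ln^{-1/3}$ then has $\delta_j\le n^{1/3}\iota_\beta$, and we take $\Lambda_0=\Lambda^{(j)}$. There are at most $4^w$ nondecreasing maps of $[w]$, so

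$$\kappa\le\iota_\beta,\qquad\delta\le n^{1/3}\iota_\beta,\qquad I(X;\Lambda)\le\iota_\beta+2wLn^{2/3}.$$

Insert these bounds and (7) into Lemma 3. Use $D\le L$ and

$$\sqrt{n^3\kappa(D+H_1)}\le n^{8/3}\kappa+n^{1/3}(D+H_1).$$

Since $\Lambda$ contains $\tau$, the term of block $\beta$ in (6) is at most

$$C\log M\,\big(w^4Ln^{2/3}+w^2n^{8/3}\iota_\beta\big).$$

Summing over blocks with (8) gives

$$D\mathcal S\le Cw^4L\log M\,\big(Mn^{-1/3}+n^{8/3}\big)\le Cw^4LM^{8/9}\log M.$$

Now let $w=2$ and $N=M$. Every map is the identity or a constant. For each lane, let $\Omega$ record the last worker with a constant map and that constant, or record that there is none. Then $\Omega$ determines $\tau$, and $H(\Omega)\le L\ln(2M+1)$.

The level sets of $\Omega$ are products over single workers, so cross terms vanish as in Section C.1. A law with mean $a$ has KL divergence at least $\|a\|_2^2/2$ from $\mathcal N(0,I_D)$. Therefore

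$$D\mathcal S\le\sum_m\|\mathbb E[X_m\mid\Omega]\|^2\le2\sum_mI(X_m;\Omega)\le2L\ln(2M+1).\qquad∎$$

## Appendix D. Proof for the Scheme (Theorem 2)

**Realization by a monotone lane.** We construct nondecreasing maps of $[-1,1]$, one for each input of $\phi_d$ and depending only on that input. They fix $\pm1$, and their composition sends $0$ to $\phi_d$.

For $d=0$, send the open interval to the input sign. For $d\ge1$, represent walk position $x$ by $x/q$. Process the pairs $(t,x)$ in increasing order of $t$. For each pair, run the maps of depth $d-1$, rescaled to $[(x-1)/q,(x+1)/q]$ and extended by the identity. This moves position $x$ to $x\pm1$ and fixes all other grid points. By parity, the walk moves at most once for each $t$. Finally, compose the last map with the sign function.

Each depth adds at most $2q+1$ possible positions, so at most $(2q+1)d+2$ are possible at any hop. Number them in increasing order, and give unused top labels the same image as the highest used label. Unused workers apply the identity.

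**Linear coefficients of the gate.** Under uniform inputs, $\mathbb E\phi=0$ by reflection. Let $v_t(x)$ be the expected output of a walk started from $x$ at time $t$. Then

$$\hat\phi(t,x):=\mathbb E[\phi z_{t,x}]=a_{t,x}g_{t,x},$$

where $a_{t,x}=\Pr(x_t=x)$ and $g_{t,x}=\frac12\big(v_{t+1}(x+1)-v_{t+1}(x-1)\big)$. We show that, for an absolute constant $c_0\ge1$,

$$\sum_{t,x}\hat\phi(t,x)\ge q/2,\qquad\sum_{t,x}\hat\phi(t,x)^2\le c_0/q.\tag{9}$$

Let $\sigma^2=\mathbb Ex_{q^2}^2$, which is also the expected number of moves. The walk is absorbed with probability at most $\sigma^2/q^2$, and otherwise makes $q^2$ moves. So $\sigma^2\ge q^2-\sigma^2$. The first sum in (9) equals $\mathbb E[\phi x_{q^2}]=\mathbb E|x_{q^2}|$, which is at least $\sigma^2/q\ge q/2$.

For the second sum, comparison with the free walk gives $a_{t,x}\le a_t^*:=C/\sqrt{t+1}$. Also $\sum_xa_{t,x}\le1$. Walks started at $x\pm1$ at time $t+1$ and driven by the same inputs never cross. Hence $g_{t,x}\ge0$, and $\sum_xg_{t,x}\le1$ by telescoping. Moreover, $g_{t,x}$ is at most the probability that these walks never merge.

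Their gap is a nonnegative martingale that starts at 2. Its increments are at most 2 in size, and have conditional variance at least 1 while the gap lies in $(0,2q)$. Suppose $s\ge1$ steps remain, and stop when the gap leaves $(0,h)$, where $h=2+\sqrt s\le2q$. By optional stopping, it reaches $h$ with probability at most $2/h$, and the expected stopped time is at most $2(h+2)$. The walks therefore fail to merge with probability at most $2/h+2(h+2)/s$.

Thus $g_{t,x}\le g_t^*:=C/\sqrt{q^2-t}$, which also holds trivially when $s=0$. It follows that

$$\sum_x(a_{t,x}g_{t,x})^2\le a_t^*g_t^*\min\{a_t^*,g_t^*\}\le\frac{C}{q\sqrt{(t+1)(q^2-t)}}.$$

Summing over $t$ proves (9).

**Signal.** Fix a coordinate $j$, and let $U_1,\dots,U_b\in\{\pm1\}$ be its lane results. Sums of linear coefficients multiply under composition of balanced functions. For majority on $r$ inputs, that sum is the mean absolute value of a sum of $r$ random signs, which is at least $\sqrt{r/2}$. Each input sign has covariance $\sqrt{2/(\pi q)}$ with its $X_{m,j}$. Hence

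$$\mathbb E\Big[U_i\sum_mX_{m,j}\Big]\ge\gamma:=\sqrt{\frac r{\pi q}}\Big(\frac q2\Big)^d.$$

**Correlation between lanes.** Let $\rho_k$ be the correlation between corresponding depth-$k$ outputs in two different lanes. Then $\rho_0=1/q$. The Fourier expansion of $\phi$ and (9) give

$$0\le\rho_{k+1}=\sum_{A\ne\emptyset}\hat\phi(A)^2\rho_k^{|A|}\le(c_0/q)\rho_k+\rho_k^2.$$

For $q\ge2c_0$, induction yields $\rho_k\le q^{-1}(2c_0/q)^k$. By the same expansion, the final majority does not increase the correlation.

So $\mathbb E(\sum_iU_i)^2\le b+b^2\rho_d$. By the Cauchy–Schwarz inequality,

$$\mathcal S\ge\frac{\gamma^2}{1/b+\rho_d}\ge\frac r{2\pi q}\min\Big\{b\Big(\frac{q^2}4\Big)^d,\Big(\frac{q^3}{8c_0}\Big)^d\Big\}.$$

Choose an odd $q\ge\max\{3,2c_0\}$ with $q^{3\varepsilon}\ge8c_0$. Then $4^d\le(8c_0)^d\le N^\varepsilon$. The theorem follows from $q^{3d}\ge N/q^3$ and $r\ge M/(2N)$. ∎

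## Appendix E. Proof for Training (Corollary 1)

A stochastic gradient at a known point is equivalent to a sample from $\mathcal N(\theta,I_D)$. Let $J(\theta)$ be the Fisher information of the seed and all lane results. For a fixed seed, each result sequence has a probability that is either smooth and positive in $\theta$ or identically zero.

The van Trees inequality [17], with prior density $\prod_j\cos^2(\pi\theta_j/2)$ on $[-1,1]^D$, gives $\mathbb E(\hat x_j-\theta_j)^2\ge1/(\pi^2+\mathbb EJ_{jj})$. By convexity, it suffices to show $\operatorname{tr}J(\theta)\le DTM'$ for every $\theta$.

In case 1, condition on the seed and the earlier iterations' results. The current iteration is then a scheme without feedback on fresh samples. Theorem 1 and the chain rule for Fisher information give the claim.

In cases 2 and 3, give each worker its $T$ samples in advance. Their sum divided by $\sqrt T$ has law $\mathcal N(\sqrt T\theta,I_D)$. The deviations from the sample mean are independent of this sum, and their law does not involve $\theta$, so they may be added to the seed. The whole run is then one scheme with feedback and $TbD$ lanes. Its Fisher information about $\theta$ is $T$ times that about $\sqrt T\theta$, and Theorem 3 gives the claim. ∎
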